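# LOCAL BANDWIDTH SELECTION FOR BIASED DATA WITH AN ARBITRARY LINK

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density $f$ with distribution function $F$ is estimated from a sample with distribution function $H(F)$, where the link $H$ is known. Comte and Rebafka (2016) proved a pointwise oracle inequality for bounded densities and smooth links with derivative bounded away from zero. Here a bandwidth selection rule with a local, data-driven variance term is constructed. Its oracle inequality holds for every density and every continuous, strictly increasing link. For links of finite type, which include all analytic links, we determine the minimax exponent of the pointwise risk on Hölder classes and of the $\mathbb L^p$ risk, $1<p<\infty$, on Nikol'skii classes with smoothness $\beta>1/r$. Zeros of $H'$ create a new regime. Inside this regime, if $H'$ vanishes only at the end points, the estimator is adaptive minimax with no logarithmic loss, even at a point. In particular, pointwise adaptation is free when each observation is a given order statistic of $m\ge2$ variables.

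**Keywords.** Adaptive density estimation. Bandwidth selection. Biased data. Minimax rates. Order statistics. Pile-up model.

## 1. Introduction

Many experiments record only an extreme of several variables: the first photon reaching a detector, the last failure in a system, or the price in an auction. The cumulative distribution function (cdf) $G$ of the observations is then tied to the cdf $F$ of interest by

$$G(x)=H(F(x)),\qquad x\in\mathbb R, \tag{1}$$

with a known link $H$. We study the estimation of the density $f$ of $F$ from independent observations $Z_1,\dots,Z_n$ with cdf $G$.

The closest work is Comte and Rebafka (2016), hereafter [CR]. Their Theorem 4.2 bounds the squared risk at a point of a weighted kernel estimator, with a selected bandwidth, by

$$C\inf_h\Big\{\|K_h*f-f\|_\infty^2+\|f\|_\infty\frac{\log n}{nh}\Big\}+C\frac{\log n}{n}. \tag{2}$$

The density must be bounded, the selection rule uses the unknown $\|f\|_\infty$, and the link must satisfy

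$$0<\inf H'\le\sup H'<\infty,\qquad \sup|H''|<\infty. \tag{3}$$

Condition (3) already fails for the minimum of two variables. Moreover, neither term in the infimum depends on the point of estimation, and [CR] leave open whether a variance term depending on that point would be useful.

Model (1) is also treated by Comte and Rebafka (2012), with measurement errors, and by Navarro et al. (2015), who bound the $\mathbb L^p$ risk for compactly supported densities and Lipschitz weights. For order statistics, Menzel and Morganti (2013) show that the optimal rate for the cdf is typically slower than $n^{-1/2}$. For direct data, Goldenshluger and Lepski (2014) prove a local oracle inequality and integrate it to obtain $\mathbb L^p$ rates, extending Donoho et al. (1996) and Juditsky and Lambert-Lacroix (2004). Local variance terms are also used by Patschkowski and Rohde (2016). In regression with a degenerate design, the pointwise rate deteriorates and adaptation still costs a logarithm (Gaïffas, 2005).

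The present work addresses three questions.

1. *Are the assumptions behind (2) needed for an oracle inequality?* Theorem 4.1 gives one for every density and every link. Its bias and variance terms are local, and the rule contains no unknown quantity.
2. *What are the optimal rates when (3) fails?* For links of finite type, their exponents depend on $H$ through one index $\kappa$, in which interior zeros of $H'$ count twice (Theorems 4.2 and 4.3). For Hölder regularity $\beta$ and $\kappa>(2\beta+1)/(\beta+1)$, the pointwise minimax rate is $n^{-\beta/(\kappa(\beta+1))}$. If there is no interior zero, our estimator attains it without the usual logarithmic price of adaptation (Lepski, 1990; Brown and Low, 1996).
3. *Is local selection worth the effort?* For finite-type links with $\kappa>2$ and no interior zero, even the best global bandwidth loses a power of $n$ in integrated squared risk on Hölder classes (Proposition 4.1).

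We are not aware of earlier results of this kind in model (1). The form of the selection rule and the integration of a local inequality follow Goldenshluger and Lepski (2011, 2014). The main new ingredient is the variance term. It is an empirical Hellinger-type modulus, in the spirit of Donoho and Liu (1991). Its radius depends on the position in the sample, as do the critical values in the confidence bands of Dümbgen and Wellner (2023).

Section 2 gives examples and assumptions. Section 3 defines the estimators and bounds their stochastic error. Section 4 contains the selection rule and the main results, and Section 5 concludes. All proofs are in Section 6.

## 2. Model and Assumptions

### 2.1. Notations

The $\mathbb L^p(\mathbb R)$ norm is $\|\cdot\|_p$, and $|E|$ is the Lebesgue measure of a set $E$. We put

$$\langle u\rangle=\min(u,1-u),\qquad \mu(h,x)=F(x+h)-F(x-h).$$

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The constants $c,C$ may depend on the link, the kernel, the tuning constant $A$ and the parameters of the loss and of the class. They never depend on $n$, $f$ or $x$.

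A *link* is a continuous, strictly increasing bijection $H$ of $[0,1]$. We set $Q=H^{-1}$. Where it exists, $w=Q'$ is the weight function of [CR].

### 2.2. Leading examples: order statistics and pile-up

If $Z_i$ is the $j$-th smallest of $m$ independent variables with cdf $F$, then $H'(u)$ is proportional to $u^{j-1}(1-u)^{m-j}$. Thus (3) fails whenever $m\ge2$.

In the pile-up model, $Z_i$ is the minimum of a random number $N\ge1$ of such variables, and $H(u)=1-\mathbb E[(1-u)^N]$. Since $H'(1)=\mathbb P(N=1)$, condition (3) requires that unbiased observations occur with positive probability.

### 2.3. Assumptions

Two parts of Theorem 4.1 need no assumption on the link. The third uses the following condition, which involves no smoothness and holds for every bi-Lipschitz link.

**(E)** There is $c_H>0$ such that
$$\frac{Q(b)-Q(a)}{b-a}\ge c_H\frac{Q(s)}{s},\qquad 0\le a<b\le s\le1,$$
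and the same holds for $1-Q(1-\cdot)$.

Rates are computed for links of **finite type**. This means that there are points $0=v_0<\dots<v_k=1$ and real exponents $m_0,m_k\ge1$ and $m_1,\dots,m_{k-1}>1$ with the following properties. Off these points, $Q$ is infinitely differentiable and $w>0$. Near each $v_j$,

$$w(v)\ge c|v-v_j|^{1/m_j-1},\qquad |Q^{(i)}(v)|\le C_i|v-v_j|^{1/m_j-i}\quad(i\ge1). \tag{4}$$

We put $u_j=Q(v_j)$ and define the index

$$\kappa=\max\{m_0,\;m_k,\;2m_1,\dots,2m_{k-1}\}.$$

The case $k=1$ is that of no interior zero of $H'$. If $k>1$, then $\kappa>2$. Finite type implies (E), because $w(v)\gtrsim v^{1/m_0-1}$ and $Q(s)\lesssim s^{1/m_0}$ on the whole interval, and likewise at the other end.

Every link that is analytic on $[0,1]$ is of finite type. Indeed, near a zero $u_j$ of $H'$ of order $m_j-1$, we have $|H(u)-v_j|=|\theta(u)|^{m_j}$ for an analytic local diffeomorphism $\theta$, which gives (4). Here are three examples.

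- For order statistics, $k=1$ and $\kappa=\max(j,m-j+1)$.
- For pile-up with $N$ having an exponential moment, $k=1$ and $\kappa$ is the smallest possible value of $N$.
- For $H(u)=\frac12+4(u-\frac12)^3$, $k=2$ and $\kappa=6$.

Finally, let $1\le r\le\infty$, $\beta>1/r$ and $L>0$, and let $l$ be the largest integer strictly below $\beta$. The Nikol'skii class $\mathcal N(\beta,r,L)$ consists of the continuous densities on $\mathbb R$ whose $l$-th weak derivative satisfies

$$[f]:=\sup_{u\ne0}|u|^{l-\beta}\,\|f^{(l)}(\cdot+u)-f^{(l)}\|_r\le L.$$

The Hölder class is $\Sigma(\beta,L)=\mathcal N(\beta,\infty,L)$. We write $\gamma=\beta-1/r$.

## 3. Density estimators: definition and first risk bounds

### 3.1. Estimation strategy

Throughout, $K$ is a Lipschitz kernel supported in $[-1,1]$ with $\int K=1$. It has order $\ell$ if $\int u^iK(u)\,du=0$ for $1\le i\le\ell$. Put $K_h=K(\cdot/h)/h$ and $f_h=K_h*f$.

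Let $\hat G_n$ be the empirical cdf, let $\hat F=Q(\hat G_n)$, and let $Z_{(i)}$ be the order statistics. We use

$$\hat f_h(x)=\int K_h(x-y)\,d\hat F(y)=\sum_{i=1}^n\Big[Q\Big(\frac in\Big)-Q\Big(\frac{i-1}n\Big)\Big]K_h(x-Z_{(i)}).$$

This is the weighted estimator of [CR], with $w(i/n)/n$ replaced by an increment of $Q$. Integration by parts and $\int K'=0$ give

$$\hat f_h(x)-f_h(x)=\frac1h\int K'(s)\big[(\hat F-F)(x-hs)-(\hat F-F)(x)\big]\,ds. \tag{5}$$

It therefore suffices to control the estimated masses of the intervals $(y,x]$ and $(x,y]$ with $|y-x|\le h$. We denote this family by $\mathcal J(h,x)$.

### 3.2. A local bound on the stochastic error

An interval $J=(y,z]$ defines the probability vector

$$\pi(J)=\big(G(y),\,G(z)-G(y),\,1-G(z)\big).$$

Its empirical version is $\hat\pi(J)$. For probability vectors $\pi,\pi'\in\mathbb R^3$, let

$$\Phi(\pi)=Q(\pi_1+\pi_2)-Q(\pi_1),\qquad D(\pi,\pi')=\sqrt n\,\max_i\big|\sqrt{\pi_i}-\sqrt{\pi_i'}\big|.$$

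The masses of $J$ under $F$ and $\hat F$ are $\Phi(\pi(J))$ and $\Phi(\hat\pi(J))$. Let $\mathcal B(\pi,s)$ be the closed $D$-ball of radius $s$ in the simplex, and let

$$\omega(\pi,s)=\max_{\mathcal B(\pi,s)}\Phi-\min_{\mathcal B(\pi,s)}\Phi.$$

Fix $A\ge8$ and $n_0\ge A^2$, and define

$$\tau(\pi)=A\sqrt{\log\big(n_0+n\pi_2+n\min(\pi_1,\pi_3)\big)},\qquad R(x)=n_0+n\langle G(x)\rangle.$$

For fixed $n_0$, the radius $\tau$ stays bounded among the extreme observations and has order $\sqrt{\log n}$ in the bulk. The empirical and theoretical noise levels are

$$\hat V(h,x)=\frac{\|K'\|_1}{h}\max_{J\in\mathcal J(h,x)}\omega\big(\hat\pi(J),\tau(\hat\pi(J))\big),$$

$$V(h,x)=\frac{\|K'\|_1}{h}\sup_{J\in\mathcal J(h,x)}\omega\big(\pi(J),2\tau(\pi(J))\big).$$

The first is a maximum of finitely many numbers determined by the data and by $H$.

**Proposition 3.1.** *For every link, every density $f$ and every $x$, there is an event $\Omega_x$ with $\mathbb P(\Omega_x^c)\le20R(x)^{-A^2/16}$ on which*

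$$|\hat f_h(x)-f_h(x)|\le\hat V(h,x)\le V(h,x)\qquad\text{for all }h>0.$$

## 4. Bandwidth selection

### 4.1. Pointwise bandwidth selection

Let $\mathcal H=\{2^j/n:j=0,1,\dots\}$, and set $\hat f_\infty=0$ and $\hat V(\infty,x)=0$. For $h\in\mathcal H\cup\{\infty\}$, the bias is estimated by

$$\hat B(h,x)=\sup_{h'\in\mathcal H,\,h'\le h}\big[|\hat f_h(x)-\hat f_{h'}(x)|-\hat V(h',x)\big]_+.$$

Let $\hat h(x)$ be the smallest minimizer of $\hat B(h,x)+\hat V(h,x)$ over $\mathcal H\cup\{\infty\}$. It exists because this criterion is continuous at $h=\infty$. The final estimator is

$$\tilde f(x)=\hat f_{\hat h(x)}(x).$$

Its risk is described by $V$ and by the local quantities

$$B(h,x)=\max_{h'\in\mathcal H,\,h'\le h}|f_{h'}(x)-f(x)|,\qquad M(h,x)=\max_{h'\in\mathcal H,\,h'\le h}\frac{\mu(h',x)}{h'}.$$

**Theorem 4.1.** *Let $H$ be any link, $f$ any density and $x\in\mathbb R$. Let $p\ge1$, $A\ge8\sqrt p$ and $n_0\ge A^2$.*

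*(i) With probability at least $1-20R(x)^{-A^2/16}$,*
$$|\tilde f(x)-f(x)|\le5\inf_{h\in\mathcal H}\{B(h,x)+V(h,x)\}.$$

*(ii) If $n_0\ge n$, then*
$$\big(\mathbb E|\tilde f(x)-f(x)|^p\big)^{1/p}\le5\inf_{h\in\mathcal H}\{B(h,x)+V(h,x)\}+\frac{200\|K'\|_1}{n^3}.$$

*(iii) If (E) holds, then for every $n_0\ge A^2$,*
$$\big(\mathbb E|\tilde f(x)-f(x)|^p\big)^{1/p}\le C\inf_{h\in\mathcal H}\Big\{B(h,x)+V(h,x)+\frac{M(h,x)}{R(x)}\Big\},$$
*where $C$ depends only on $p$, $A$, $K$ and $c_H$.*

Part (iii) allows $n_0$ to stay fixed, and this is what removes logarithms from the rates below. In the setting of [CR], part (ii) takes an explicit form.

**Corollary 4.1.** *Assume (3), and take $n\ge2$, $A\ge8\sqrt2$ and $n_0=\max(n,A^2)$. For every density $f$ and every $x$,*

$$\mathbb E(\tilde f(x)-f(x))^2\lesssim\inf_{h\in\mathcal H}\Big\{B^2(h,x)+\frac{\mu(h,x)}h\,\frac{\log n}{nh}+\Big(\frac{\log n}{nh}\Big)^2\Big\}+\frac1{n^6}.$$

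*If $f$ is bounded and the Fourier transform of $K$ equals $1$ only at the origin, then also $B(h,x)\le C_K\|f_h-f\|_\infty$ for all real $h\ge1/n$.*

The Fourier condition holds for every nonnegative kernel. Under it, the corollary gives a bound of the form (2) on the range $nh\ge\log^2n$ used in [CR], with constants that may depend on $\|f\|_\infty$. The rule itself does not use $\|f\|_\infty$, and the corollary is sharper where $f$ is locally small or smooth.

### 4.2. Rates for the pointwise risk

In the rest of Section 4, $H$ is of finite type, $K$ has order $\ell$, $n_0=A^2$, and $n$ is large. The estimator $\tilde f$ does not depend on $\beta$, $r$ or $L$. For an estimator $T$ of $f(x)$, let

$$\mathcal R_x(T,\beta,L)=\sup_{f\in\Sigma(\beta,L)}\big(\mathbb E(T-f(x))^2\big)^{1/2}.$$

**Theorem 4.2.** *Let $H$ be of finite type, $A\ge8\sqrt2$, $n_0=A^2$ and $0<\beta\le\ell+1$.*

*(i) If $\kappa>(2\beta+1)/(\beta+1)$, then*
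$$\inf_T\mathcal R_x(T,\beta,L)\asymp n^{-\frac{\beta}{\kappa(\beta+1)}}.$$
*If $k=1$, then $\tilde f(x)$ attains this rate. If $k>1$, it attains the rate with $n/\log n$ in place of $n$.*

*(ii) If $\kappa\le(2\beta+1)/(\beta+1)$, then*
$$\mathcal R_x(\tilde f(x),\beta,L)\lesssim(\log n/n)^{\frac\beta{2\beta+1}}.$$
*Conversely, suppose that $\mathcal R_x(T,\beta',L')=O(n^{-\nu'})$ for some $\beta',L'>0$ and $\nu'>\beta/(2\beta+1)$. Then $\mathcal R_x(T,\beta,L)\gtrsim(\log n/n)^{\beta/(2\beta+1)}$.*

For an order statistic of $m\ge2$ variables, $k=1$ and $\kappa\ge2$. Hence $\tilde f(x)$ attains the minimax rate for all $\beta\le\ell+1$ at once. The reason is that the worst case lies among the extreme observations, where $\tau$ is bounded.

### 4.3. Rates for the integrated risk

Define

$$\nu_0=\min\Big\{\frac{\beta(1-1/p)}{\gamma+1},\ \frac\beta{2\beta+1},\ \frac{\gamma+1/p}{2\gamma+1}\Big\},\qquad \alpha=\frac{\gamma+1/p}{\gamma+1},\qquad \nu=\min\Big\{\nu_0,\frac\alpha\kappa\Big\}.$$

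The number $\nu_0$ is the minimax exponent for direct data. Its three terms correspond to the tail, dense and sparse zones of Goldenshluger and Lepski (2014). Let $\mathcal R_p(T)$ be the supremum of $(\mathbb E\|T-f\|_p^p)^{1/p}$ over $\mathcal N(\beta,r,L)$.

**Theorem 4.3.** *Let $H$ be of finite type, $1<p<\infty$, $1\le r\le\infty$, $1/r<\beta\le\ell+1$, $A\ge8\sqrt p$ and $n_0=A^2$. Then*

$$n^{-\nu}\lesssim\inf_T\mathcal R_p(T)\le\mathcal R_p(\tilde f)\lesssim n^{-\nu}(\log n)^{\nu+3/p}.$$

*If moreover $k=1$ and $\alpha/\kappa<\nu_0$, then*

$$\mathcal R_p(\tilde f)\asymp\inf_T\mathcal R_p(T)\asymp n^{-\alpha/\kappa}.$$

The link thus adds a fourth zone, and it changes the exponent exactly when $\kappa>\alpha/\nu_0$. For instance, take $p=r=2$, $\beta>1/2$ and maxima of $m\ge3$ variables. The minimax mean integrated squared error (MISE) then has exact order $n^{-4\beta/(m(2\beta+1))}$.

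### 4.4. Comparison with global bandwidth selection

**Proposition 4.1.** *Let $H$ be of finite type with $k=1$ and $\kappa>2$. Then*

$$\sup_{f\in\Sigma(\beta,L)}\mathbb E\Big[\inf_{h>0}\|\hat f_h-f\|_2^2\Big]\gtrsim n^{-\frac{2\beta}{\kappa(\beta+1)}}.$$

For $\beta\le\ell+1$, Theorem 4.3 gives $\tilde f$ the MISE exponent $\min\{\beta,(2\beta+1)/\kappa\}/(\beta+1)$ on this class, which is strictly larger. So no global choice among the $\hat f_h$ can match the local rule, even a choice that knows $f$.

## 5. Conclusion

We return to the three questions of Section 1. First, a pointwise oracle inequality in model (1) needs neither a bounded density nor a regular link. Second, for links of finite type, the minimax exponents depend on the link only through $\kappa$. Inside the new regime, adaptation is free when $H'$ has no interior zero. Third, for such links with $\kappa>2$, local selection improves on global selection by a power of $n$ on Hölder classes.

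Some limitations remain. The $\mathbb L^p$ bounds match only up to logarithms in the three classical zones and when $k>1$. For $k>1$, we do not determine whether pointwise adaptation must cost a logarithm. The constant $A$ has not been optimized, and no numerical study is reported.

## 6. Appendix

### 6.1. Proof of Proposition 3.1

Write $Z_i=G^{-1}(U_i)$ with independent uniform variables $U_i$, and let $v=G(x)$. If $n\hat a$ is binomial with parameters $(n,a)$, then

$$\mathbb P\big(\sqrt n\,|\sqrt{\hat a}-\sqrt a|>s\big)\le2e^{-s^2}. \tag{6}$$

This follows from Chernoff's bound, since the Kullback divergence between Bernoulli laws with parameters $a'$ and $a$ is at least $(\sqrt{a'}-\sqrt a)^2$.

For an interval $J$ with end point $x$, abbreviate $\pi=\pi(J)$, $\hat\pi=\hat\pi(J)$, $\tau=\tau(\pi)$ and $\hat\tau=\tau(\hat\pi)$. Taking the supremum over all such intervals, put

$$\Lambda=\sup_J\Big[D(\hat\pi,\pi)-1-\sqrt{2\log(2+n\pi_2)}\Big]_+.$$

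We claim that

$$\mathbb P(\Lambda>s)\le20e^{-s^2},\qquad s\ge0. \tag{7}$$

For intervals to the right of $x$, we have $\pi=(v,u-v,1-u)$ with $u\in[v,1]$, and $\hat\pi$ is the corresponding frequency vector of the $U_i$. Consider the grid $u=\min(v+i/n,1)$, $i\ge0$. By (6), outside an event of probability $6e^{-s^2}\sum_i(i+1)^{-2}\le10e^{-s^2}$, we have $D(\hat\pi,\pi)\le s+\sqrt{2\log(i+1)}$ at the $i$-th grid point, for all $i$.

All coordinates of $\pi$ and $\hat\pi$ are monotone in $u$. Each $\sqrt{n\pi_j}$ varies by at most $1$ between consecutive grid points. Hence $D(\hat\pi,\pi)\le1+s+\sqrt{2\log(2+n\pi_2)}$ for every $u$. The left side is identical, and (7) follows.

Since $A\ge8$ and $\log n_0\ge4$, we have $1+\sqrt{2\log(2+n\pi_2)}\le(\frac12+\sqrt2)\tau/A\le\tau/4$. Next, the function $z\mapsto A\sqrt{\log(n_0+z^2)}$ is $\frac14$-Lipschitz. The function $\sqrt{n\pi_2+n\min(\pi_1,\pi_3)}$ is $\sqrt2$-Lipschitz for $D$. Therefore

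$$D(\hat\pi,\pi)\le\tau/4+\Lambda,\qquad|\hat\tau-\tau|\le D(\hat\pi,\pi)/2. \tag{8}$$

Let $\Omega_x=\{\Lambda\le(A/4)\sqrt{\log R(x)}\}$. By (7), it has the required probability. As $\langle v\rangle\le\pi_2+\min(\pi_1,\pi_3)$, we have $\Lambda\le\tau/4$ on $\Omega_x$ for every $J$. Then (8) gives $D(\hat\pi,\pi)\le\tau/2$ and $3\tau/4\le\hat\tau\le5\tau/4$. Thus

$$\pi\in\mathcal B(\hat\pi,\hat\tau)\subset\mathcal B(\pi,2\tau),$$

so that $|\Phi(\hat\pi)-\Phi(\pi)|\le\omega(\hat\pi,\hat\tau)\le\omega(\pi,2\tau)$. Formula (5) completes the proof. □

### 6.2. Proof of Theorem 4.1

The argument $x$ is omitted. Fix $h\in\mathcal H$ and let

$$\Xi(h)=\max_{h'\in\mathcal H,\,h'\le h}\big[|\hat f_{h'}-f_{h'}|-\hat V(h')\big]_+.$$

The triangle inequality gives

$$|\hat f_h-f|\le B(h)+\hat V(h)+\Xi(h),\qquad\hat B(h)\le2B(h)+\hat V(h)+2\Xi(h).$$

By the definitions of $\hat B$ and $\hat h$,

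$$|\hat f_{\hat h}-\hat f_h|\le\hat B(h\vee\hat h)+\hat V(h\wedge\hat h)\le2\{\hat B(h)+\hat V(h)\}.$$

Consequently,

$$|\tilde f-f|\le5\{B(h)+\hat V(h)+\Xi(h)\}. \tag{9}$$

*Proof of (i) and (ii).* On $\Omega_x$ we have $\Xi(h)=0$ and $\hat V(h)\le V(h)$, which proves (i). Both $\hat V(h)$ and $\Xi(h)$ are always at most $n\|K'\|_1$. If $n_0\ge n$, then $\mathbb P(\Omega_x^c)^{1/p}\le20n^{-4}$, which proves (ii).

*Proof of (iii).* We construct a random variable $\Theta$ with $\mathbb E\Theta^{2p}\le C$ such that

$$\hat V(h)+\Xi(h)\le CR\,\Theta\,\{M(h)+V(h)\}. \tag{10}$$

Since $\mathbb P(\Omega_x^c)^{1/(2p)}\le CR^{-2}$, part (iii) then follows from (9) and the Cauchy–Schwarz inequality on $\Omega_x^c$.

Assume $v\le1/2$. In the other case, exchange $\pi_1$ and $\pi_3$ and use the second half of (E). For $J\in\mathcal J(h,x)$ we have $n\pi_1\le R$ and $\tau^2\le A^2(R+n\pi_2)$. By (8), every $\pi'\in\mathcal B(\hat\pi,\hat\tau)$ satisfies $D(\pi',\pi)\le2(\tau+\Lambda)$. Hence

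$$n(\pi_1'+\pi_2')\le C(1+\Lambda^2)(R+n\pi_2).$$

Apply (E) with $s=\max(\pi_1+\pi_2,\pi_1'+\pi_2')$. If $\pi_2>0$, we get

$$\Phi(\pi')\le Q(s)\le C(1+\Lambda^2)\Big(1+\frac R{n\pi_2}\Big)\Phi(\pi). \tag{11}$$

We first bound $\hat V(h)$. If $n\pi_2\ge1$, then (11) gives $\Phi(\pi')\le CR(1+\Lambda^2)\mu(h)$. If $n\pi_2<1$, choose a probability vector $\pi^\circ$ with $\pi_2^\circ=1/n$, $\pi_1^\circ\le\pi_1$ and $\pi_3^\circ\le\pi_3$. The argument for (11) applies with $\pi^\circ$ in place of $\pi$. Moreover $D(\pi^\circ,\pi)\le1$, so $\Phi(\pi^\circ)\le\mu(h)+\omega(\pi,2\tau)$. Since $\Phi\ge0$, the two cases give

$$\hat V(h)\le CR(1+\Lambda^2)\{M(h)+V(h)\}.$$

We now bound $\Xi(h)$. Let $q=\lfloor A^2\rfloor+1$. Let $\delta$ be the $q$-th smallest of the $|U_i-v|$, with $\delta=\infty$ if $n<q$. Put

$$\Theta=(1+\Lambda^2)\Big(1+\frac1{n\delta}\Big).$$

We have $\mathbb P(n\delta\le s)\le\binom nq(2s/n)^q\le(2s)^q$ and $q>4p$. Together with (7), this gives $\mathbb E\Theta^{2p}\le C$.

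If $n\hat\pi_2\le A^2$, the ball $\mathcal B(\hat\pi,\hat\tau)$ contains $(\hat\pi_1+\hat\pi_2,0,\hat\pi_3)$, where $\Phi$ vanishes. Then $\omega(\hat\pi,\hat\tau)\ge\Phi(\hat\pi)$. Otherwise $J$ contains at least $q$ observations, so $\pi_2\ge\delta$, and we use (11) with $\pi'=\hat\pi$. In both cases,

$$|\Phi(\hat\pi)-\Phi(\pi)|-\omega(\hat\pi,\hat\tau)\le CR\,\Theta\,\Phi(\pi).$$

For $J\in\mathcal J(h',x)$ with $h'\in\mathcal H$ and $h'\le h$, we have $\Phi(\pi)\le h'M(h)$. So (5) gives $\Xi(h)\le CR\,\Theta M(h)$, and (10) is proved. □

### 6.3. Proof of Corollary 4.1

Every $\pi'\in\mathcal B(\pi,2\tau)$ satisfies

$$|\pi_i'-\pi_i|\le4\tau\sqrt{\pi_i/n}+4\tau^2/n. \tag{12}$$

From $\Phi(\pi)=\pi_2\int_0^1w(\pi_1+s\pi_2)\,ds$ we obtain

$$|\Phi(\pi')-\Phi(\pi)|\le|\pi_2'-\pi_2|\sup_Iw+\pi_2\max_i|\pi_i'-\pi_i|\sup_I|w'|, \tag{13}$$

where $I$ is the convex hull of $[\pi_1,1-\pi_3]$ and $[\pi_1',1-\pi_3']$. Under (3), $w$ and $w'$ are bounded and $\pi_2\lesssim\mu(h,x)$. As $\tau^2\lesssim\log n$,

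$$hV(h,x)\lesssim\sqrt{\mu(h,x)\log n/n}+\log n/n.$$

The first statement now follows from Theorem 4.1(ii).

The second is a classical division argument (Shapiro, 1968). Let $\mathcal F$ be the Fourier transform, and let $q$ be the order of the zero of $1-\mathcal FK$ at the origin. Then $1-\mathcal FK(\xi)=(i\xi)^q\mathcal FW(\xi)$, where $W$ is bounded, compactly supported, and $\mathcal FW(0)\ne0$. Let $\chi$ be a smooth cutoff with small support, equal to $1$ near $0$. For $0<\sigma\le1$,

$$\frac{1-\mathcal FK(\sigma\xi)}{1-\mathcal FK(\xi)}=\sigma^q\mathcal FW(\sigma\xi)\frac{\chi(\xi)}{\mathcal FW(\xi)}+\big(1-\mathcal FK(\sigma\xi)\big)\frac{1-\chi(\xi)}{1-\mathcal FK(\xi)}.$$

By Wiener's lemma, the two fractions on the right are Fourier transforms of finite measures. Hence $f-f_{\sigma h}$ is the convolution of $f-f_h$ with a measure whose total variation is bounded uniformly in $\sigma$ and $h$. □

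### 6.4. Upper bounds in Theorems 4.2 and 4.3

Let $f\in\mathcal N(\beta,r,L)$, and let $e(x)$ denote the infimum in Theorem 4.1(iii). It suffices to bound $\sup e$ and $\int e^p$. The definition of $B(h,x)$ makes sense for all real $h\ge1/n$, and we set $B(h,x)=0$ for $h<1/n$.

*Approximation.* Taylor's formula and Minkowski's inequality give $\|f_h-f\|_r\lesssim h^\beta$.

On every interval $I$, the density $f$ is uniformly within $C|I|^\gamma$ of a polynomial of degree at most $l$. Indeed, $f^{(l)}$ is within $C|I|^{\beta-l}$ of its mean in $\mathbb L^r(I)$. For $l\ge1$, integrate $l$ times and use Hölder's inequality. For $l=0$, telescope the means over halved intervals, using $\gamma>0$.

As $K$ reproduces these polynomials, $\|f_h-f\|_\infty\lesssim h^\gamma$. Summation over the dyadic grid yields

$$\|B(h,\cdot)\|_r\lesssim h^\beta,\qquad\|B(h,\cdot)\|_\infty\lesssim h^\gamma. \tag{14}$$

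The supremum of such a polynomial on $[x-h,x+h]$ is at most a constant times its mean absolute value on either half of the interval. Hence

$$\sup_{[x-h,x+h]}f\lesssim\langle F(x)\rangle/h+h^\gamma. \tag{15}$$

Taking $h\asymp1$ shows that $f\lesssim1$ and $e\lesssim1$.

*The noise level.* Define

$$\varepsilon=n^{-1/\kappa},\quad\zeta(t)=\frac{1+\log(nt^\kappa)}{nt^\kappa}\qquad\text{if }k=1,$$

$$\varepsilon=\Big(\frac{\log n}n\Big)^{1/\kappa},\quad\zeta(t)=\frac{\log n}{nt^\kappa}\qquad\text{if }k>1.$$

The function $\zeta$ decreases on $[\varepsilon,1]$, and $\zeta(\varepsilon)=1$. Put

$$t(x)=\max\big\{\varepsilon,\min_j|F(x)-u_j|\big\},\qquad h_t=t^{1/(\gamma+1)},\qquad y_t=h_t^\gamma=t/h_t.$$

By (4), $|Q(v)-u_j|\asymp|v-v_j|^{1/m_j}$ on $[0,1]$. Thus $R(x)\gtrsim1+n\langle F(x)\rangle^\kappa$, which implies

$$1/R(x)\lesssim\zeta(t(x)),\qquad\langle F(x)\rangle/R(x)\lesssim\varepsilon. \tag{16}$$

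**Lemma 6.1.** *Let $t=t(x)$, $\zeta=\zeta(t)$ and $\mu=\mu(h,x)$.*

*(a) If $\mu\le t/2$, then $hV(h,x)\lesssim\sqrt{\mu t\zeta}+t\zeta$.*

*(b) If $k>1$, then $hV(h,x)\lesssim\varepsilon$ for all $h$.*

*Proof.* (a) Let $u_j$ be nearest to $F(x)$, and let $\Delta=t^{m_j}$. Take $J\in\mathcal J(h,x)$ and $\pi'\in\mathcal B(\pi,2\tau)$. The interval $[\pi_1,1-\pi_3]$ lies within $C\Delta$ of $v_j$. We claim that

$$\tau^2/n\lesssim\Delta\zeta,\qquad\max_i|\pi_i'-\pi_i|\lesssim\Delta\sqrt\zeta. \tag{17}$$

If $j=0$, then $\pi_1+\pi_2\lesssim\Delta$, so $\tau^2\lesssim1+\log(n\Delta)$. The first bound follows because $n\Delta\ge nt^\kappa\ge1$ and $(1+\log z)/z$ decreases for $z\ge1$. The second follows from (12) for $i=1,2$, and then for $i=3$ because the coordinates sum to one. The case $j=k$ is symmetric.

If $0<j<k$, then $\tau^2/n\lesssim\log n/n=t^\kappa\zeta\le\Delta^2\zeta$, since $\kappa\ge2m_j$. With (12), this again gives (17).

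Let $\zeta_0\in(0,1)$ be a small constant. If $\zeta\ge\zeta_0$, note that $[\pi_1',1-\pi_3']$ lies within $C\Delta$ of $v_j$. Hence $0\le\Phi(\pi')\lesssim t\lesssim t\zeta$.

If $\zeta<\zeta_0$, then $t=|F(x)-u_j|$. On $J$, the function $F$ stays at distance at least $t/2$ from $u_j$, and at least $|u_i-u_j|/4$ from every other $u_i$. By (17), for small $\zeta_0$, every point of the interval $I$ in (13) is at distance $\asymp\Delta$ from $v_j$ and $\gtrsim1$ from the other $v_i$. On $I$ we therefore have $w\asymp t/\Delta$ and $|w'|\lesssim t/\Delta^2$. In particular $\pi_2\lesssim\mu\Delta/t$. Now (12), (13) and (17) give

$$|\Phi(\pi')-\Phi(\pi)|\lesssim\sqrt{\mu t\zeta}+t\zeta+\mu\sqrt\zeta,$$

and the last term is at most the first.

(b) We have $w(v)\lesssim\sum_j|v-v_j|^{1/m_j-1}$. Also $2/\kappa$ is at most each of $1$, $2/m_0$, $2/m_k$ and the interior $1/m_j$. Integration gives

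$$|Q(a)-Q(a')|\lesssim\Big(|\sqrt a-\sqrt{a'}|+|\sqrt{1-a}-\sqrt{1-a'}|\Big)^{2/\kappa}. \tag{18}$$

Apply this with $a=\pi_1$ and with $a=\pi_1+\pi_2$. For $\pi'\in\mathcal B(\pi,2\tau)$, the bracket is $\lesssim\sqrt{\log n/n}$. □

Introduce the truncated maximal function

$$f^*(x)=\sup_{h>0}\frac{\min\{\mu(h,x),t(x)/2\}}h.$$

With $t=t(x)$ and $\zeta=\zeta(t)$, we claim that

$$e(x)\le B(h,x)+C\Big\{\sqrt{\frac{f^*(x)\,t\zeta}h}+\frac{t\zeta}h\Big\},\qquad0<h\le\frac t{4f^*(x)}. \tag{19}$$

For such $h$ and all $h'\le h$, we have $\mu(h',x)\le h'f^*(x)\le t/4$. If $h\ge1/n$, apply Lemma 6.1(a) at the grid point in $(h/2,h]$. By (16), the remaining term satisfies $M/R\lesssim f^*\zeta\le t\zeta/h$. If $h<1/n$, then $t\zeta/h\ge1\gtrsim e(x)$. This proves (19).

At $h=t/(4f^*(x))$ we have $B(h,x)\lesssim f^*(x)$, since $f(x)\le f^*(x)$ by continuity. Hence $e\lesssim f^*$.

*Pointwise risk.* If $k=1$, then $\langle F(x)\rangle\le t$. Using (15) at $h_t$, and the truncation for $h>h_t$, we get

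$$f^*(x)\lesssim y_{t(x)}. \tag{20}$$

Take $h=c\,h_t\zeta^{1/(2\gamma+1)}$ in (19). This gives

$$e(x)\lesssim t^{\gamma/(\gamma+1)}\zeta(t)^{\gamma/(2\gamma+1)}.$$

The supremum over $t\in[\varepsilon,1]$ is $\lesssim n^{-\gamma/(\kappa(\gamma+1))}$ if $\kappa(\gamma+1)>2\gamma+1$. Otherwise it is $\lesssim(\log n/n)^{\gamma/(2\gamma+1)}$.

If $k>1$, take a grid point $h\asymp h_\varepsilon$. By (14), (15), (16) and Lemma 6.1(b),

$$e(x)\lesssim h^\gamma+\varepsilon/h\lesssim y_\varepsilon. \tag{21}$$

With $\gamma=\beta$, these are the bounds on $\tilde f(x)$ in Theorem 4.2. Note that case (ii) forces $k=1$.

For the minimax upper bound when $k>1$, (6) and (18) give $\sup_y\mathbb E(\hat F(y)-F(y))^2\lesssim n^{-2/\kappa}$. By (5), the risk of $\hat f_h(x)$ is then $\lesssim h^\beta+n^{-1/\kappa}/h$. Choose $h=n^{-1/(\kappa(\beta+1))}$.

*Integrated risk.* We integrate (19) with the following lemma.

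**Lemma 6.2.** *Let $t\in[\varepsilon,1]$ and $\zeta=\zeta(t)$. Let $\phi$ be a positive measurable function on a set $E$, with $e\lesssim\phi\lesssim y_t$ on $E$ and $|\{x\in E:\phi(x)>y\}|\lesssim t/y$ for all $y>0$. Suppose that on $E$ the inequality in (19) holds with $\phi$ in place of $f^*$, for $0<h\le t/(8\phi(x))$. Then*

$$\int_Ee^p\lesssim t^{p\alpha}\zeta^{p\nu_0}\log(3/\zeta).$$

*Proof.* Measure $x$ and $h$ in units of $h_t$, and $e$, $\phi$ and $B$ in units of $y_t$. This preserves (14), and $y_t^ph_t=t^{p\alpha}$. We may thus take $t=1$, keeping the value of $\zeta$.

Since $p>1$, we have $\int_E\phi^p\lesssim1$. So the set where $e\le C_1\phi\sqrt\zeta$ contributes $\lesssim\zeta^{p/2}\le\zeta^{p\nu_0}$. Split the rest of $E$ into the sets

$$E_{z,y}=\{z<e\le2z,\ y<\phi\le2y\},\qquad z,y\in2^{\mathbb Z}.$$

If $E_{z,y}$ is nonempty, then $z\lesssim y\lesssim1$ and $2z>C_1y\sqrt\zeta$. Take $h=C_2y\zeta/z^2$. For large $C_2$, the noise terms in (19) sum to at most $z/2$. Once $C_2$ is fixed, a large $C_1$ ensures $h\phi\le8C_2/C_1^2\le1/8$. Therefore $B(h,\cdot)>z/2$ on $E_{z,y}$.

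Define

$$X=\zeta z^{-2-1/\beta},\qquad z_1=\zeta^{\frac\beta{\gamma+1}}\le z_2=\zeta^{\frac\beta{2\beta+1}}\le z_3=\zeta^{\frac\gamma{2\gamma+1}}.$$

The second bound in (14) forces $z\lesssim z_3$. If $r<\infty$, the first bound and Markov's inequality give $|E_{z,y}|\lesssim\min\{1/y,(yX)^{\beta r}\}$. Summing over $z\lesssim y\lesssim1$,

$$\sum_y|E_{z,y}|\lesssim\min\big\{z^{-1},\ X^{\beta/(\beta+1/r)},\ X^{\beta r}\big\}. \tag{22}$$

If $r=\infty$, then $E_{z,y}$ is empty unless $yX\gtrsim1$. So the first two bounds in (22) still hold, and the third is not needed because $z_2=z_3$.

Multiply (22) by $z^p$ and sum over $z$. The first bound shows that the range $z\le z_1$ contributes $\lesssim z_1^{p-1}$. Use the second bound between $z_1$ and $z_2$, and the third between $z_2$ and $Cz_3$ (the second again if $r=\infty$). There are $O(\log(3/\zeta))$ such terms. In each range they are a power of $z$, so they are largest at an end of the range. Their values at $z_1,z_2,z_3$ are

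$$\zeta^{\frac{\beta(p-1)}{\gamma+1}},\qquad\zeta^{\frac{\beta p}{2\beta+1}},\qquad\zeta^{\frac{\gamma p+1}{2\gamma+1}},$$

and each is at most $\zeta^{p\nu_0}$. □

Split $\mathbb R$ into the layers $E_t=\{t\le t(x)<2t\}$, where $t=2^i\varepsilon\le1$ and $i\ge0$. On $E_t$, inequality (19) holds with this fixed $t$, after a change of constant.

For $x\in E_t$, the supremum defining $f^*(x)$ can be restricted to windows of mass at most $t(x)/2$. Such windows lie in the set $\{\min_j|F-u_j|\le3t\}$, whose mass under $f$ is $\lesssim t$. The Hardy–Littlewood weak-type inequality gives

$$|\{x\in E_t:f^*(x)>y\}|\lesssim t/y. \tag{23}$$

Suppose $k=1$. By (20), Lemma 6.2 applies to each $E_t$ with $\phi=f^*$. Therefore

$$\int e^p\lesssim\varepsilon^{p\alpha}\sum_{i\ge0:\ 2^i\varepsilon\le1}2^{ip(\alpha-\kappa\nu_0)}(1+i)^{p\nu_0+1}.$$

This is $\lesssim n^{-p\alpha/\kappa}$ if $\alpha<\kappa\nu_0$. Otherwise it is $\lesssim n^{-p\nu_0}(\log n)^{p\nu_0+2}$.

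Suppose $k>1$. Then $\zeta(t)=(\varepsilon/t)^\kappa$, so the bound of Lemma 6.2 is $\lesssim(\log n/n)^{p\nu}\log n$ for every $t\in[\varepsilon,1]$. The lemma applies to $E_t\cap\{f^*\le y_t\}$. The rest of $E_t$ is the union of the sets

$$E_t^s=\{x\in E_t:t/s<f^*(x)\le2t/s\},\qquad s=h_t,\ h_t/2,\ h_t/4,\dots$$

By (23), $|E_t^s|\lesssim s$. The sets with $s<h_\varepsilon$ have total measure $\lesssim h_\varepsilon$. By (21), they contribute $\lesssim y_\varepsilon^ph_\varepsilon=\varepsilon^{p\alpha}$.

For $s\ge h_\varepsilon$, put $t'=s^{\gamma+1}\in[\varepsilon,t]$, and let $\phi$ be the constant $y_{t'}=t'/s$. Since $\kappa>2$, both $t\zeta(t)$ and $t^2\zeta(t)$ decrease in $t$. Thus, on $E_t^s$,

$$f^*\,t\zeta(t)\le2\phi\,t'\zeta(t'),\qquad t\zeta(t)\le t'\zeta(t').$$

Hence (19) holds with $(t',\phi)$ for $h\le s/8=t'/(8\phi)$. Taking $h=s/8$ gives $e\lesssim\phi$, and we also have $|E_t^s|\lesssim t'/\phi$. So Lemma 6.2 applies with $t'$.

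There are $O(\log^2n)$ pieces in all. Thus $\int e^p\lesssim(\log n/n)^{p\nu}\log^3n$. □

### 6.5. Lower bounds in Theorems 4.2 and 4.3

We use two standard facts (Tsybakov, 2009, Theorems 2.2 and 2.12).

- If two laws of the sample have total variation distance at most $1/2$, or bounded $\chi^2$ divergence, then the maximal risk is at least a constant times the distance between the two targets.
- If laws indexed by $\{0,1\}^S$ have bounded $\chi^2$ divergence between neighbours, then every estimator of the index has maximal expected Hamming error $\gtrsim S$ (Assouad's lemma).

Let $\varphi\in C^{l+1}(\mathbb R)$ be supported in $[0,1]$, with derivatives up to order $l+1$ bounded by a constant. A sum $b$ of $S$ translates of $z\varphi(\cdot/h)$ with disjoint supports satisfies

$$[b]\lesssim z(Sh)^{1/r}h^{-\beta}. \tag{24}$$

This follows from $\|b^{(l)}(\cdot+u)-b^{(l)}\|_r\le\min\{2\|b^{(l)}\|_r,|u|\|b^{(l+1)}\|_r\}$. In particular, a smooth bump of mass $\eta$ and width $h$ has seminorm $\lesssim\eta h^{-\gamma-1}$. A *wide* bump has a fixed width, large enough for its seminorm to be a small fraction of $L$. All constructions can be translated, so the location of $x$ is irrelevant.

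*Step 1: the exponent $\alpha/\kappa$ from an end point.* Suppose $\kappa=m_0$; the case $\kappa=m_k$ is symmetric. Let $\eta=Q(1/(2n))\asymp n^{-1/\kappa}$ and $h=C\eta^{1/(\gamma+1)}$.

Let $f_0$ and $f_1$ share a wide bump of mass $1-\eta$. Each has one more bump, of mass $\eta$ and width $h$, to the left of the wide one. These two small bumps have disjoint supports. For large $C$, both densities are in the class.

The observation laws agree on the wide bump and give mass $1/(2n)$ to its complement. So the laws of the sample are within $1/2$ in total variation. Moreover

$$\|f_0-f_1\|_p\gtrsim\eta h^{1/p-1}\asymp n^{-\alpha/\kappa},\qquad1<p\le\infty. \tag{25}$$

The case $p=r=\infty$ gives the pointwise bound.

*Step 2: the exponent $\alpha/\kappa$ from an interior point.* Suppose $\kappa=2m_j$ with $0<j<k$. Put $\Delta=n^{-1/2}$, $\eta=\Delta^{1/m_j}=n^{-1/\kappa}$ and $h=C\eta^{1/(\gamma+1)}$.

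Let $\Psi$ be the Beta$(q,q)$ cdf, where $q>(l+2)\max_im_i$ is an integer. Then $|\Psi^{(i)}|\lesssim\langle\Psi\rangle^{1-i/q}$ for $1\le i\le l+2$. Let $(v,v+\delta)\subset[0,1]$ contain none of $v_0,\dots,v_k$. The point $v+\delta\Psi(s)$ is at distance at least $\delta\langle\Psi(s)\rangle$ from all of them. So (4) and Faà di Bruno's formula give

$$\Big|\frac{d^i}{ds^i}Q(v+\delta\Psi(s))\Big|\lesssim\delta^{1/m}\langle\Psi(s)\rangle^{1/m-i/q},\qquad1\le i\le l+2. \tag{26}$$

Here $m=\max_im_i$ in general, and we may take $m=m_j$ for intervals close to $v_j$. In particular, these derivatives vanish at $s=0$ and $s=1$.

Take $k$ consecutive disjoint wide intervals, and give the $i$-th the mass $v_i-v_{i-1}$. Between the $j$-th and the $(j+1)$-th, insert an interval of width $h$ and mass $\Delta$. To define $G_0$, remove mass $\Delta$ from the $j$-th wide interval. To define $G_1$, remove it from the $(j+1)$-th instead. Within each interval, distribute the mass by a rescaled copy of $\Psi$.

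The likelihood ratio is $1+O(\Delta)$, so the $\chi^2$ divergence for one observation is $O(1/n)$. It is therefore bounded for the sample. By (24) and (26), the densities $f_0,f_1$ of $Q(G_0),Q(G_1)$ are in the class.

On the narrow interval, $G_0$ rises from $v_j-\Delta$ to $v_j$, while $G_1$ rises from $v_j$ to $v_j+\Delta$. Consider the part of this interval where $\Psi\le\sigma$, with $\sigma\le1/2$. Its mass is $\gtrsim\sigma^{1/m_j}\eta$ under $f_1$ and $\lesssim\sigma\eta$ under $f_0$. Since $m_j>1$, the difference is $\gtrsim\eta$ for a small fixed $\sigma$. Hölder's inequality gives (25) again.

*Step 3: the exponent $\nu_0$.* We transfer the usual constructions for direct data to model (1). Fix $[a,b]\subset(0,1)$ containing no $u_j$, and a smooth density $\psi$ supported in $[0,1]$. For $0<y\le y_0$, with $y_0$ small, let $f^y$ consist of three consecutive pieces:

- a wide bump of mass $a$;
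- the plateau $y\,\mathbb 1_{[0,(b-a)/y]}*\psi$;
- a wide bump of mass $1-b$.

The plateau has seminorm $\lesssim y$, since $\beta>1/r$. So we can ensure $[f^y]\le L/2$. The plateau equals $y$ on an interval of length $c_0/y$.

Fix a smooth $\varphi$ supported in $[0,1]$, with $\int\varphi=0$ and $\|\varphi\|_\infty=\varphi(1/2)=1$. Place $S$ disjoint cells $[x_i,x_i+h)$ in the flat part, and put

$$f_\theta=f^y+z\sum_{i=1}^S\theta_i\,\varphi\Big(\frac{\cdot-x_i}h\Big),\qquad\theta\in\{0,1\}^S. \tag{27}$$

These densities are in the class provided that

$$z\le y/2,\qquad Sh\le c_0/y,\qquad z(Sh)^{1/r}\le ch^\beta.$$

For neighbouring indices, the cdfs agree outside one cell. On that cell they lie in $[a,b]$ and differ by at most $zh$. The observation densities $H'(F)f$ are $\gtrsim y$ there, and differ by $\lesssim z+yzh\lesssim z$. So the $\chi^2$ divergence for one observation is $\lesssim z^2h/y$.

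If $nz^2h/y\lesssim1$, Assouad's lemma gives the lower bound $c\,z(Sh)^{1/p}$. With small constants, each of the following choices meets all the constraints.

| Zone | $y$ | $h$ | $z$ | $S$ |
|---|---|---|---|---|
| Tail | $2z$ | $1/(nz)$ | $cn^{-\beta/(\gamma+1)}$ | $\lfloor c_0n/2\rfloor$ |
| Dense | $y_0$ | $n^{-1/(2\beta+1)}$ | $ch^\beta$ | $\lfloor c/h\rfloor$ |
| Sparse | $y_0$ | $n^{-1/(2\gamma+1)}$ | $ch^\gamma$ | $1$ |

They give the three terms of $\nu_0$.

*Step 4: the logarithm in Theorem 4.2(ii).* We follow the argument of Brown and Low (1996). Choose $f_0=f^{y_0}$ in $\Sigma(\beta,L/2)\cap\Sigma(\beta',L')$. Let $f_1$ be given by (27) with one cell centred at $x$, $h=(\log n/n)^{1/(2\beta+1)}$ and $z=ch^\beta$.

Under $f_0$, the likelihood ratio of the sample has second moment at most $\exp(Cnz^2h)=n^{Cc^2}$. By the Cauchy–Schwarz inequality, for small $c$,

$$\mathbb E_{f_1}|T-f_0(x)|=O\big(n^{Cc^2/2-\nu'}\big)=o(z).$$

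Since $f_1(x)-f_0(x)=z$, the risk at $f_1$ is at least $z/2$ for large $n$. □

### 6.6. Proof of Proposition 4.1

By symmetry, assume $\kappa=m_0$. Put $\eta=Q(1/n)$, $h_0=\eta^{2/(\beta+1)}$ and $h_1=c_1h_0$.

Start from (27) with all $\theta_i=1$, cells of width $h_1$, $z=ch_1^\beta$, $y=2z$ and $S=\lfloor c_0/(yh_1)\rfloor$. Move mass $\eta$ from the first wide bump to a bump of unit width, placed at distance $2$ to the left of all other pieces. For large $n$, the resulting density $f$ belongs to $\Sigma(\beta,L)$.

With probability $(1-1/n)^{n-1}\ge1/3$, the new bump contains exactly one observation, which has weight $\eta$. On this event, for all $h\le h_0$,

$$\|\hat f_h-f\|_2\ge\eta\|K\|_2h^{-1/2}-C\eta\gtrsim h_0^{\beta/2}.$$

For $h>h_0$, use the test function $W=\sum_i\varphi((\cdot-x_i)/h_1)$. We have $\int fW=z\|W\|_2^2\asymp1$, with constants independent of $c_1$. The compactly supported primitive of $W$ is bounded by $h_1$, and $\|\hat f_h'\|_1\le\|K'\|_1/h$. Hence $|\int\hat f_hW|\le c_1\|K'\|_1$. For small $c_1$, the Cauchy–Schwarz inequality gives

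$$\|\hat f_h-f\|_2\gtrsim1/\|W\|_2\asymp\sqrt z\asymp h_0^{\beta/2}.$$

Since $h_0^\beta\asymp n^{-2\beta/(\kappa(\beta+1))}$, the result follows. □

## References

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, 24:2524–2535.

Comte, F. and Rebafka, T. (2012). Adaptive density estimation in the pile-up model involving measurement errors. *Electron. J. Stat.*, 6:2002–2037.

Comte, F. and Rebafka, T. (2016). Nonparametric weighted estimators for biased data. *J. Statist. Plann. Inference*, 174:104–128. Theorem numbers refer to the version of January 22, 2016.

Donoho, D. L., Johnstone, I. M., Kerkyacharian, G., and Picard, D. (1996). Density estimation by wavelet thresholding. *Ann. Statist.*, 24:508–539.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.*, 19:633–667.

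Dümbgen, L. and Wellner, J. A. (2023). A new approach to tests and confidence bands for distribution functions. *Ann. Statist.*, 51:260–289.

Gaïffas, S. (2005). On pointwise adaptive curve estimation with a degenerate random design. arXiv:math/0503715.

Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.*, 39:1608–1632.

Goldenshluger, A. and Lepski, O. (2014). On adaptive minimax density estimation on $\mathbb R^d$. *Probab. Theory Related Fields*, 159:479–543.

Juditsky, A. and Lambert-Lacroix, S. (2004). On minimax density estimation on $\mathbb R$. *Bernoulli*, 10:187–220.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 35:454–466.

Menzel, K. and Morganti, P. (2013). Large sample properties for estimators based on the order statistics approach in auctions. *Quantitative Economics*, 4:329–375.

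Navarro, F., Chesneau, C., and Fadili, J. (2015). On adaptive wavelet estimation of a class of weighted densities. *Comm. Statist. Simulation Comput.*, 44:2137–2150.

Patschkowski, T. and Rohde, A. (2016). Adaptation to lowest density regions with application to support recovery. *Ann. Statist.*, 44:255–287.

Shapiro, H. S. (1968). A Tauberian theorem related to approximation theory. *Acta Math.*, 120:279–292.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.
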